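# On the Batch Size Needed for Unbiased Mean Aggregation in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to run a graph neural network (GNN) on a mini-batch is to let each node average its sampled neighbors. This estimator is biased, and the usual remedy is to reweight it. We ask whether the bias can be removed by changing only the distribution of the batch, and how large the batch must then be. For graphs with $n$ nodes and degrees between $\delta$ and $\Delta$, we prove that the worst-case expected size is $\Theta(n\min\{1,(1+\ln\Delta)/\delta\})$. When $\Delta$ is unrestricted and $\delta=o(n)$, we also find the leading constant: the size is $(1+o(1))\,n(1-n^{-1/\delta})$. Thus the condition $m>n\ln n/\delta$ on the batch size $m$, previously assumed for a concentration argument, is the sharp threshold for unbiasedness when $\ln n\ll\delta\ll n$. Our main construction avoids bad events in the regime of the Lovász local lemma while preserving expectations exactly. It extends to batches that reproduce node-wise sampling with any given fan-out.

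## 1 INTRODUCTION

Hu et al. (2021) study batch size selection for GNNs through an estimator in which every node takes the plain average of its sampled neighbors. They bound its variance when the expected batch size satisfies $m>n\log n/\delta$, where $\delta$ is the minimum degree. They then recommend $m\approx n/\bar d$, where $\bar d$ is the average degree. Although unbiasedness is their stated aim, a node with no sampled neighbor returns zero, so the estimator is biased at every $m<n$. On a regular graph of large degree, the recommended batch loses about a fraction $1/e$ of the signal.

Rescaling removes this bias, but the aggregation weights then no longer sum to one. Rejecting batches that leave some node without neighbors does not remove it, because neighborhoods overlap. This suggests keeping the estimator and choosing the distribution of the batch freely. *How small can a batch be if the plain average is to be exactly unbiased at every node?*

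We determine the worst-case answer. The assumption of Hu et al. turns out to be the true threshold, including its constant, and it is needed even on graphs where $n/\bar d$ is close to one. When degrees are at most $\Delta$, the factor $\ln n$ can be replaced by a multiple of $\ln\Delta$, and by nothing of smaller order. This upper bound is the main difficulty. On a large graph, an independent sample of that density misses many neighborhoods, and all of them must be repaired without moving any expectation.

## 2 RELATED WORK

Node-wise sampling gives each node its own uniform sample of neighbors (Hamilton et al., 2017). Methods that share a batch among nodes obtain unbiasedness from weights (Chen et al., 2018; Zeng et al., 2020; Chen et al., 2022; Wei et al., 2026). Balın & Çatalyürek (2023) share random labels but let each node use its own subset of the sampled neighbors. Other methods renormalize the sampled adjacency matrix (Chiang et al., 2019; Zou et al., 2019). Wang et al. (2026) study training on uniformly random induced subgraphs and bound the resulting bias.

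Choosing a design to make a given estimator unbiased is classical in survey sampling. Lahiri (1951) does this for one ratio, and Falorsi & Righi (2008) fix the sample counts in the classes of several partitions. It is also known that unbiasedness survives suitable stopping rules that discard the last draw (Pathak, 1976; Duffield et al., 2007). Ting (2022) treats general stopping times for random labels read in decreasing order. Our first sampler, in Proposition 4.1, applies that principle. It pays a factor $\ln n$, since it waits for the worst neighborhood in the graph.

The local lemma (Erdős & Lovász, 1975) replaces $\ln n$ by $\ln\Delta$ in domination problems (Feige et al., 2002). The distributions obtained by conditioning or resampling approximately preserve local probabilities (Moser & Tardos, 2010; Haeupler et al., 2011), and the conditioned distribution can now be sampled exactly under an essentially optimal condition (Liu et al., 2026). That distribution is still biased for our estimator. We borrow local repairs from this literature and insertion tolerance from percolation (Lyons & Schramm, 1999). We know of no earlier treatment of the optimal batch size defined below, or of the exact compensation of repairs in Lemma A.4.

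## 3 PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none of them isolated. Node $v$ has neighborhood $N(v)$ and degree $d_v$, with $1\le\delta\le d_v\le\Delta$. For $S\subseteq V$, put $K_v(S)=|S\cap N(v)|$. We write $S+u$ and $S-u$ for adding and removing a node, and $\operatorname{sd}$ for standard deviation.

### 3.1 MEAN AGGREGATION

Let $a_{vu}$ be the message from $u$ to $v$. We take messages to be scalars, since vectors can be treated coordinatewise. For a nonempty label batch $S_1$ and a neighbor batch $S_2$, define

$$f_v(S)=\frac{\mathbf 1_{K_v(S)>0}}{K_v(S)}\sum_{u\in S\cap N(v)}a_{vu},\qquad \xi(S_1,S_2)=\frac1{|S_1|}\sum_{v\in S_1}f_v(S_2),\tag{1}$$

with $0/0=0$. This is the estimator of Hu et al. (2021) when $a_{vu}=\tilde A_{v,u}Wx_u$, for a normalized adjacency matrix $\tilde A$, weights $W$ and features $x_u$.

### 3.2 SAMPLING SCHEMES

**Independent batches.** The batch $B_q$ contains each node independently with probability $q$. By symmetry within $N(v)$,

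$$\mathbf E f_v(B_q)=\bigl(1-(1-q)^{d_v}\bigr)f_v(V).$$

**Layer-wise and graph-wise use.** Following Hu et al., we draw the neighbor batch independently of the label batch. Our lower bounds concern this setting. Proposition 4.1 also covers graph-wise use, where $S_1=S_2$.

## 4 EXACT BATCHES: THEORETICAL ANALYSIS

We first define the optimal size of an unbiased batch, and then determine its worst case in terms of $n$ and of $\Delta$. Proofs are in Appendix A.

### 4.1 EXACT BATCHES

**Definition 4.1** *Let $1\le k\le\delta$. A random set $S\subseteq V$ is* $k$-exact *if, for every $v$, we have $K_v(S)\ge k$ almost surely, and drawing $S$ and then a uniform $k$-subset of $S\cap N(v)$ gives a uniform $k$-subset of $N(v)$. Let $m_k(G)$ be the minimum of $\mathbf E|S|$ over $k$-exact batches.*

We say *exact* for $1$-exact. A batch is exact if and only if $\mathbf E\,\xi(S_1,S)=\xi(S_1,V)$ for all messages and all fixed label batches. To see necessity, take singleton label batches and indicator messages.

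For larger $k$, a node that samples $k$ neighbors from the batch has the same input distribution as under node-wise sampling from the whole graph, whatever its aggregator. The full batch is always $k$-exact, and $k$-exact batches are exact, so $m_1(G)\le m_k(G)\le n$.

### 4.2 THE SHARP THRESHOLD

**Definition 4.2** *Suppose $\delta\ge2$. Give the nodes independent uniform labels $t_u\in[0,1]$. Let $\tau$ be the maximum, over $v$, of the second smallest label in $N(v)$. For $q\in[0,1]$, the* stopped batch *is*

$$S^q=\{u:t_u<\max(q,\tau)\}.$$

This batch can be drawn in time $O(n+|E|)$.

**Proposition 4.1** *Let $\delta\ge2$ and $\ell=\ln n+\ln\ln n+1$.*

*(a) The batch $S^q$ is exact. Moreover, $\mathbf E\,\xi(S^q,S^q)=\xi(V,V)$.*

*(b) For every node $u$,*

$$\Pr(u\in S^q)\le\max\Bigl\{q,\frac{\ell}{\delta-1}\Bigr\}+\frac2{\delta-1},\qquad \Pr(u\in S^0)\le1-e^{-(\ell+2)/(\delta-1)}.$$

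*(c) If all $|a_{vu}|\le1$ and $S_1$ is independent of the neighbor batch, then*

$$\operatorname{sd}\xi(S_1,S^q)\le\operatorname{sd}\xi(S_1,B_q)+e^{-q\delta/2}.$$

**Remark 4.1** *If $m=qn\ge n\ln n/\delta$, the stopped batch has expected size $(1+o(1))m$, and the standard deviation grows by at most $n^{-1/2}$. Hence any variance bound of order $1/m$ or larger carries over, up to a constant factor, to an estimator with zero bias.*

No distribution does asymptotically better in the worst case.

**Proposition 4.2** *Let $n\to\infty$ with $1\le\delta=o(n)$. Over graphs with $n$ nodes and minimum degree $\delta$,*

$$\max_G m_1(G)=(1+o(1))\,n\bigl(1-n^{-1/\delta}\bigr).\tag{2}$$

*This value is attained asymptotically by graphs with $\bar d=(1-o(1))n$. If $\delta/\ln n\to\infty$, it equals $(1+o(1))\,n\ln n/\delta$.*

In the extremal graphs, many small neighborhoods force a small set $U$ to be sampled densely. A node adjacent to $U$ and to most of the graph must not overweight $U$, so the rest of the graph has to be sampled just as densely.

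### 4.3 SAMPLING RATES INDEPENDENT OF THE GRAPH SIZE

Our main result shows that, once $q\delta$ exceeds a multiple of $\ln\Delta$, an exponentially small change to the independent batch makes it exact.

**Proposition 4.3** *There is an absolute constant $C$ with the following property. If $0<q<1$ and $q\delta\ge C(k+\ln\Delta)$, there is a $k$-exact batch $S$, coupled with $B_q$, such that*

$$\Pr(u\in S\,\triangle\,B_q)\le e^{-q\delta/200}\qquad\text{for every }u\in V.\tag{3}$$

The construction thins the full batch gradually and refills any neighborhood that is about to run out. Refilling creates bias. We cancel it by occasionally halting and returning a batch in which nearly empty neighborhoods are overrepresented. One such halt compensates for the repairs at arbitrarily many well-separated nodes, so the total probability of halting does not grow with $n$.

**Corollary 4.4** *For all integers $1\le k\le\delta\le\Delta$, over graphs with all degrees in $[\delta,\Delta]$,*

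$$\sup_G\frac{m_k(G)}{|V(G)|}=\Theta\Bigl(\min\Bigl\{1,\frac{k+\ln\Delta}{\delta}\Bigr\}\Bigr),\tag{4}$$

*with absolute constants. In particular, every $d$-regular graph with $d\ge2$ has an exact batch of expected size $O(n\ln d/d)$, and this order is optimal.*

### 4.4 GUIDELINE FOR UNBIASED BATCHES

On regular graphs, exactness costs a factor of order $\ln d$ over the recommendation $n/d$ in the worst case. On irregular graphs, a large average degree gives no guarantee.

When some degrees are small, one can choose a cutoff $d_0\ge2$ and take the maximum in Definition 4.2 only over nodes of degree at least $d_0$. The proof of Proposition 4.1 then gives unbiased averages at those nodes, with $d_0$ in place of $\delta$ in (b). The remaining nodes need weights or their own neighbor samples.

## 5 EXAMPLES

We report no experiments. The following calculations separate exactness from related requirements.

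**Rejection leaves a bias.** Take the complete graph on $\{1,2,3,4\}$ without the edge $34$. Condition $B_{1/2}$ on meeting every neighborhood. Ten equally likely sets remain, and the expected weight of node 2 in the average at node 1 is $11/30$ rather than $1/3$.

**One leaf forces the full batch.** Let $G$ be connected and non-bipartite with a node of degree one, and let $S$ be exact. The neighbor of the leaf always belongs to $S$. If a node $u\in N(v)$ always belongs to $S$, then $\mathbf E[1/K_v(S)]=1/d_v$, which forces $N(v)\subseteq S$ almost surely. Certain membership therefore spreads along walks of even length, and $m_1(G)=n$.

**Ignoring sampled neighbors is cheaper.** Suppose each node uses only its neighbor of smallest label, as in min-wise hashing (Broder, 1997). This is unbiased. By the usual domination argument (Alon & Spencer, 2016), the expected number of nodes used is at most $pn+n(1-p)^\delta$ for any $p$, and hence at most $n(1+\ln\delta)/\delta$. The change from $\ln\delta$ to $\ln\Delta$ in (4) is thus the price of treating all sampled neighbors equally.

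## 6 CONCLUSION

The bias of mean aggregation can be removed through the batch distribution alone, and (2) and (4) give the worst-case cost. These results concern expected sizes and individual aggregations. They do not make the gradient of a nonlinear network unbiased. The stopped batch is easy to draw, whereas Proposition 4.3 is an existence result. An efficient implementation of it, and the leading constant in (4), remain open.

## A EXACT BATCH ANALYSIS

Fix $k$. Call a set *covering* if $K_v\ge k$ for all $v$, and *safe* if $K_v\ge k+1$ for all $v$. For a $k$-subset $F$ of $N(v)$, put

$$w_{v,F}(S)=\mathbf 1_{F\subseteq S}\Big/\binom{K_v(S)}k,$$

and let $w(S)$ be the vector of these numbers. A random covering set is $k$-exact if and only if $\mathbf E\,w(S)=w(V)$. We begin with the standard identity behind the reverse martingale property of sample means.

**Lemma A.1** *If $K_v(S)\ge k+1$, then $\sum_{u\in S}\bigl(w_{v,F}(S-u)-w_{v,F}(S)\bigr)=0$.*

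**Proof:** If $F\not\subseteq S$, all terms vanish. Otherwise only the $K=K_v(S)$ nodes of $S\cap N(v)$ contribute, and the sum is $(K-k)/\binom{K-1}k-K/\binom Kk=0$. ∎

### A.1 THE STOPPED BATCH

In this subsection and the next, $k=1$. Note that $f_v=\sum_u a_{vu}w_{v,\{u\}}$.

**Proof of Proposition 4.1:** Let $V_j$ consist of the $j$ nodes with smallest labels. Realize $B_q$ as $\{u:t_u<q\}=V_M$. The number $M$ is independent of the order of the labels. Starting from $j=n$, decrease $j$ until $j=M$ or $V_j$ is unsafe, and call the final index $J$. The largest unsafe $V_j$ is $\{u:t_u<\tau\}$, so $V_J=S^q$.

(a) Given $M$ and the past, each step removes a uniform element of a safe set. Thus $V_J$ is covering, and Lemma A.1 with optional stopping gives $\mathbf E\,w(V_J)=w(V)$.

For the second claim, let $S$ be safe with $|S|=s$. Lemma A.1 and $f_v(S-v)=f_v(S)$ give $\sum_{u\in S-v}f_v(S-u)=(s-1)f_v(S)$ for $v\in S$. Therefore

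$$\frac1s\sum_{u\in S}\xi(S-u,S-u)=\frac1{s(s-1)}\sum_{v\in S}\sum_{u\in S-v}f_v(S-u)=\xi(S,S),$$

and optional stopping applies again.

(b) Let $\tau'$ be the value of $\tau$ when $t_u$ is replaced by zero. Then $\tau'\le\tau$, and $\tau'$ is independent of $t_u$. If $t_u<\tau$, consider a neighborhood attaining $\tau$. Either $u$ lies outside it or $u$ has its smallest label, so $\tau'=\tau$. Consequently

$$\Pr(u\in S^q)\le\Pr\bigl(t_u<\max(q,\tau')\bigr)\le\mathbf E\max(q,\tau).$$

Put $D=\delta-1$ and $X=-D\ln(1-\tau)\ge D\tau$. For $x=-D\ln(1-t)$, a union bound gives

$$\Pr(X>x)\le n\Pr\bigl(\mathrm{Bin}(\delta,t)\le1\bigr)=n(1-t)^D(1+Dt)\le n(1+x)e^{-x}.$$

Since $n\ge3$, integration yields $\mathbf E(X-\ell)_+\le(2+\ell)/(e\ln n)\le2$. The first bound follows from $\tau\le X/D$. The second follows from Jensen's inequality applied to $\tau=1-e^{-X/D}$.

(c) Take $S_1$ independent of the labels. Let $g_v(j)=f_v(V_j)$ while $K_v(V_j)\ge1$. Once $K_v(V_j)=0$, let $g_v(j)$ keep its last value. As $j$ decreases, $g_v$ is a martingale: Lemma A.1 applies when $K_v\ge2$, and $g_v$ is constant afterwards.

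Include $S_1$ and $M$ in the initial $\sigma$-field, and let $g$ be the average of $g_v$ over $v\in S_1$. Then $\xi(S_1,S^q)=g(J)$ is a conditional expectation of $g(M)$, so its variance is at most that of $g(M)$. Also, $|g(M)-\xi(S_1,B_q)|$ is at most the fraction of $v\in S_1$ with $K_v(B_q)=0$. This fraction has second moment at most $e^{-q\delta}$, and the triangle inequality finishes the proof. ∎

### A.2 THE LOWER BOUND

**Lemma A.2** *Let $\emptyset\ne U\subseteq N(h)$. If every covering set contains at least $\beta|U|$ nodes of $U$, then $m_1(G)\ge\beta d_h$.*

**Proof:** For an exact $S$, Jensen's inequality gives

$$\frac{|U|}{d_h}=\mathbf E\frac{|S\cap U|}{K_h(S)}\ge\frac{\beta|U|}{\mathbf E K_h(S)}\ge\frac{\beta|U|}{\mathbf E|S|}.\qquad∎$$

**Proof of Proposition 4.2:** For the upper bound, if $\delta<\sqrt{\ln n}$ then $n^{-1/\delta}\to0$, and $m_1\le n$ suffices. Otherwise $(\ell+2)/(\delta-1)=\kappa\ln n/\delta$ with $1\le\kappa=1+o(1)$. Apply Proposition 4.1(b) and $1-e^{-\kappa x}\le\kappa(1-e^{-x})$.

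For the lower bound, fix $0<\varepsilon\le1/2$. Let $n$ be large in terms of $\varepsilon$, and let $1\le\delta\le\varepsilon n/4$. Put

$$M=\lfloor\varepsilon n\rfloor,\qquad t=\lceil\delta/\varepsilon\rceil,\qquad\alpha=1-n^{-(1-\varepsilon)/\delta},\qquad s=\lfloor\alpha(t-\delta)\rfloor.$$

Take a clique on $n-M$ nodes, containing a set $U$ of size $t$ and a node $h\notin U$. Join each of the other $M$ nodes to an independent uniform $\delta$-subset of $U$. The minimum degree is $\delta$.

One such subset misses a fixed $s$-subset of $U$ with probability

$$\prod_{i=0}^{\delta-1}\Bigl(1-\frac s{t-i}\Bigr)\ge(1-\alpha)^\delta=n^{\varepsilon-1}.$$

Also $s\le\alpha t\le2\ln n/\varepsilon$. The probability that some $s$-subset meets all $M$ neighborhoods is therefore at most $n^s\exp(-Mn^{\varepsilon-1})<1$. Fix a graph in which none does.

Every covering set now contains at least $s+1\ge(1-\varepsilon)\alpha t$ nodes of $U$. We have $d_h=n-M-1\ge(1-\varepsilon)^2n$, and concavity gives $\alpha\ge(1-\varepsilon)(1-n^{-1/\delta})$. By Lemma A.2,

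$$m_1(G)\ge(1-\varepsilon)^4\,n\bigl(1-n^{-1/\delta}\bigr).\tag{5}$$

Let $\varepsilon\to0$ sufficiently slowly. The clique then has $(1-o(1))n$ nodes, so $\bar d=(1-o(1))n$. ∎

### A.3 REPAIRS AND THEIR COMPENSATION

Assume the hypothesis of Proposition 4.3, and set

$$\mu=q\delta,\quad j=\lfloor\mu/32\rfloor,\quad\eta=2^{-j},\quad r=\lceil\eta^{-1/2}\rceil,\quad\theta=q^{1/r},\quad\chi=\Delta^4.$$

Since $\eta\le2^{1-\mu/32}$ and $(\ln2)/128>1/200$, a sufficiently large $C\ge200$ ensures

$$k\le j\le\delta/32,\qquad\chi^2r\eta\le1/2,\qquad5\Delta^8\eta^{1/4}\le e^{-\mu/200}.\tag{6}$$

Color $V$ greedily with $\chi$ colors so that distinct nodes joined by a walk of length four have different colors. This gives two properties.

- **(P1)** Each neighborhood contains at most one node of each color.
- **(P2)** Each neighborhood meets $N(v)$ for at most one $v$ of each color. In particular, nodes of the same color have disjoint neighborhoods.

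A law $\nu$ on subsets of $V$ has *tolerance $p$ at $u$*, where $0\le p\le1$, if

$$\nu(S+u)\ge p\bigl(\nu(S+u)+\nu(S)\bigr)\qquad\text{for all }S\not\ni u.$$

The point mass at $V$ has tolerance 1 everywhere. By linearity, a random operation that neither reads nor changes the membership of $u$ preserves tolerance at $u$. Deleting $u$ independently with probability $1-\theta$ changes tolerance $p$ to $\theta p$.

The *repair* $R_v$ adds a uniform $j$-subset of $N(v)\setminus S$ if $K_v(S)=k$, and otherwise does nothing. We write $\nu R_v$ for the law after this operation.

**Lemma A.3** *Let $\nu$ be supported on covering sets and have tolerance $p_u\ge q/2$ at each $u\in N(v)$. Then $\nu R_v\le(1+\eta)\nu$ pointwise, and $\nu(K_v=k)\le\eta$. Moreover, $\nu R_v$ has tolerance $p_u/(1+\eta)$ at each $u\in N(v)$.*

**Proof:** A set $S$ gains mass only if $K_v(S)=k+j$. It gains it from the $\binom{k+j}j\le4^j$ sets obtained by removing $j$ nodes of $S\cap N(v)$. By tolerance, each of these has mass at most $(2/q)^j\nu(S)$. Each sends to $S$ a fraction $1/\binom{d_v-k}j\le(2j/\delta)^j$ of its mass. The gain is thus at most

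$$(16j/\mu)^j\,\nu(S)\le\eta\,\nu(S).$$

This proves the first claim. Summing the gains proves the second.

Now let $u\in N(v)\setminus S$. If $K_v(S)<k$, then $\nu R_v(S)=0$ and the tolerance inequality is trivial. Otherwise $K_v(S+u)>k$, so $S+u$ loses no mass, and

$$\nu R_v(S+u)\ge p_u\bigl(\nu(S+u)+\nu(S)\bigr)\ge\frac{p_u}{1+\eta}\bigl(\nu R_v(S+u)+\nu R_v(S)\bigr).\qquad∎$$

Let $R^i$ apply $R_v$ at every node $v$ of color $i$. These repairs read and change disjoint sets. So if all tolerances are at least $q/2$, then $R^i$ divides each by at most $1+\eta$. The next lemma compensates for all of these repairs with a single event of small probability.

**Lemma A.4** *Let $\nu$ be supported on covering sets and have tolerance $q/2$ everywhere. For each color $i$ there is a law $\nu^i$ on covering sets such that, for every $z\in V$, the set $S\cap N(z)$ has the same law under $\nu$ as under*

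$$\frac1{1+\eta}\,\nu R^i+\frac\eta{1+\eta}\,\nu^i.$$

**Proof:** For $v$ of color $i$, define

$$\lambda_v=\frac{(1+\eta)\nu-\nu R_v}{\eta}.\tag{7}$$

By Lemma A.3 this is a probability law. Let $Y_v$ be the union of all neighborhoods that meet $N(v)$, with $N(v)$ removed. Since $R_v$ changes only $N(v)$, the set $S\cap Y_v$ has the same law under $\nu$ and $\lambda_v$. By (P2), $Y_v$ is disjoint from $N(v')$ for every $v'$ of color $i$.

Draw $S$ from $\nu$. For each $v$ of color $i$, replace $S\cap N(v)$ by a draw from its conditional law under $\lambda_v$ given $S\cap Y_v$. Let $\nu^i$ be the resulting law. The replacements occur in disjoint sets and change no $Y_v$. Hence $\nu^i$ and $\lambda_v$ have the same marginal on $N(v)\cup Y_v$.

Fix $z$. If $N(z)$ meets no $N(v)$ with $v$ of color $i$, then $\nu$, $\nu R^i$ and $\nu^i$ agree on $N(z)$. Otherwise there is exactly one such $v$, and $N(z)\subseteq N(v)\cup Y_v$. On $N(z)$, the law $\nu R^i$ then agrees with $\nu R_v$, and $\nu^i$ agrees with $\lambda_v$. So (7) gives the claimed identity. This identity also implies $\nu^i(K_z<k)=0$ for every $z$, so $\nu^i$ is supported on covering sets. ∎

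**Proof of Proposition 4.3:** Give every node $r$ independent coins, each showing *keep* with probability $\theta$. Let $B_q$ consist of the nodes whose coins all show keep. Independently, draw uniform colors $c_1,c_2,\dots$, and let $T\le\chi r$ be the first time that some color has appeared $r$ times.

Start with $S=V$. In round $t=1,\dots,T$, do the following.

1. Each node of color $c_t$ reads its next unused coin. If the coin does not show keep, remove the node from $S$ if it is present.
2. For $i=1,\dots,\chi$ in turn, let $\nu$ be the law of the current set given $c_1,\dots,c_t$ and no earlier halt. Using a fresh coin, with probability $\eta/(1+\eta)$ output a draw from $\nu^i$ and halt. Otherwise apply $R^i$.

If no halt occurs, output the set left after round $T$.

*The construction is well defined.* The initial set is safe. By (P1), step 1 takes a safe set to a covering set. Repairs only add nodes and every $v$ is visited, so each completed round ends with a safe set.

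The halting coins are independent of the current set, so conditioning on no halt does not distort its law. Given the colors, each node is thinned at most $r$ times, and at most $\chi^2r$ operations $R^i$ are applied. By induction, Lemma A.3 and (6), every tolerance stays at least

$$\theta^r(1+\eta)^{-\chi^2r}\ge qe^{-1/2}\ge q/2.$$

Thus Lemma A.4 applies at every use, and the output is covering.

*The output is $k$-exact.* Given the whole past, step 1 removes at most one node of $S\cap N(v)$, and removes each with the same probability $(1-\theta)/\chi$. By Lemma A.1, it preserves the expectation of $w$.

Each coordinate $w_{z,F}$ depends only on $S\cap N(z)$. By Lemma A.4, each iteration of step 2, including its halting branch, therefore preserves the expectation of $w$ given the colors so far and no earlier halt. Whether a step is executed depends only on the colors and halting coins already drawn, and the number of steps is bounded. Hence the output satisfies $\mathbf E\,w(S)=w(V)$.

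*The output is close to $B_q$.* Fix $u$ of color $i$, and let $r_i$ be the number of occurrences of $i$ up to time $T$. A halt occurs with probability at most $\chi^2r\eta$. By Lemma A.3, the probability that a repair is ever triggered at a neighbor of $u$ is at most $\chi r\Delta\eta\le\chi^2r\eta$.

If neither happens, then $u\in S$ exactly when its first $r_i$ coins show keep. The probability that they do while $u\notin B_q$ is

$$\mathbf E\bigl[q^{r_i/r}-q\bigr]\le\mathbf E[1-r_i/r],$$

by convexity of $x\mapsto q^x$. The variables $Z_i=r_i-T/\chi$ are stopped martingales, with $\mathbf EZ_i=0$ and $\mathbf EZ_i^2\le\mathbf ET/\chi\le r$. Since $r-r_i=\max_{i'}Z_{i'}-Z_i$,

$$\mathbf E[r-r_i]\le\Bigl(\sum_{i'}\mathbf EZ_{i'}^2\Bigr)^{1/2}\le\sqrt{\chi r}.$$

Using $\eta^{-1/2}\le r\le2\eta^{-1/2}$, we obtain

$$\Pr(u\in S\triangle B_q)\le2\chi^2r\eta+\sqrt{\chi/r}\le5\Delta^8\eta^{1/4},$$

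and (6) gives (3). ∎

**Proof of Corollary 4.4:** Put $q=C(k+\ln\Delta)/\delta$. If $q\ge1$, use the full batch. Otherwise Proposition 4.3 gives $\Pr(u\in S)\le q+1/\Delta\le2q$. This proves the upper bound.

On a $\delta$-regular graph, a covering set satisfies $\delta|S|=\sum_vK_v(S)\ge kn$. So the supremum is at least $k/\delta$, which also settles the case of bounded $\Delta$. Since $m_k\ge m_1$, it remains to find, for large $\Delta$, a graph with $m_1/n=\Omega(\min\{1,\ln\Delta/\delta\})$.

If $\delta\le\Delta/8$, apply (5) with $n=\Delta$ and $\varepsilon=1/2$.

If $\delta>\Delta/8$, choose $b$ with $\delta\le2^{b-1}<2\delta$. Take two copies of $\mathbb F_2^b\setminus\{0\}$, and join $x$ in the first to $y$ in the second when $\langle x,y\rangle=1$. This bipartite graph is $2^{b-1}$-regular, so we can remove perfect matchings until it is $\delta$-regular. Any $b-1$ vectors have a common nonzero orthogonal vector. A set meeting every neighborhood therefore has at least $b$ nodes on each side, and

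$$\frac{m_1(G)}n\ge\frac b{2^b}\ge\frac{\log_2(2\delta)}{4\delta}=\Omega\Bigl(\frac{\ln\Delta}{\delta}\Bigr).\qquad∎$$
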